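\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Singular Stasis Points and the Number of Arcs\\ in an Approximating Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $x_0$ be a zero of a positive combination $F$ of $C^1$ flows $f_1,\dots,f_N$ on $\R^n$, and let $r$ be the codimension of the space spanned by the image of $DF(x_0)$ and the $f_i(x_0)$. If the brackets $[f_i,f_j](x_0)$ supply the missing $r$ directions, then $x_0$ is approximated by switching cycles of every small period with at most $N+r$ arcs, at a rate linear in the period. Unless all $f_i(x_0)$ vanish, this is exactly what the values and first derivatives at $x_0$ guarantee at this rate: both the bracket condition and the number $N+r$ are sharp. For two $C^2$ flows that are non-zero at $x_0$ and have $r=1$, the derivatives up to order two guarantee small two-cycles if and only if an explicit quadratic form is indefinite.
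\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multi-Flows, Stasis Points and Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f_1,\dots,f_N:\R^n\to\R^n$ be $C^1$ flows, $N\ge2$, and consider the switching system
$$x'\in\{f_1(x),\dots,f_N(x)\}.$$
A point $x_0$ is a \textbf{stasis point} with \textbf{weights} $m=(m_1,\dots,m_N)$ if $m_i>0$, $\sum m_i=1$ and $\sum m_if_i(x_0)=0$.

A \textbf{cycle} is a trajectory with a period $T>0$ that is divided into finitely many \textbf{arcs}, each following a single flow. Its weights $\mu_i$ are the fractions of the period spent on each $f_i$. A \textbf{two-cycle} is a cycle for $N=2$ with one arc of each flow.

We treat two timing conventions together. For \textbf{exact timing} put $S=\{0\}$, and for \textbf{free timing} put $S=\{\eta\in\R^N:\sum\eta_i=0\}$. The stasis point is \textbf{approximated with $L$ arcs} if there is a constant $C$ such that, for every sufficiently small $T>0$, some cycle of period $T$ with at most $L$ arcs satisfies
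\begin{equation}\label{rate}
|x(t)-x_0|\le CT\ \text{ for all }t,\qquad \mu-m\in S,\qquad|\mu-m|\le CT.
\end{equation}

Write $v_i=f_i(x_0)$ and $A_i=Df_i(x_0)$. For $\eta\in\R^N$ write $V\eta=\sum\eta_iv_i$ and $A_\eta=\sum\eta_iA_i$, and put $A=A_m$. Let
$$E=\im A+VS,\qquad W=E^\perp,$$
and let $\pi$ be the orthogonal projection onto $W$. For free timing $VS$ is the span of the $v_i$, because $Vm=0$. The \textbf{defect} of the stasis point is $r=\dim W$. The \textbf{bracket condition} is that the vectors
$$b_{ij}=\pi[f_i,f_j](x_0)=\pi(A_jv_i-A_iv_j)$$
span $W$. If $A$ is non-singular, as is assumed in \cite{J1,J2}, then $r=0$ and the condition is empty.

Our main result, Theorems \ref{main} and \ref{converse} together, is the following. Fix $v_i$ and $A_i$, with the $v_i$ not all zero. Then \emph{$x_0$ is approximated with $L$ arcs for every $C^1$ system having these values and derivatives if and only if the bracket condition holds and $L\ge N+r$.} For two flows the bracket condition fails whenever $r\ge1$, and Section \ref{two} gives a second order test for that case.

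%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Area in the Schedule}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and let $\omega:\R^N\times\R^N\to W$ be the antisymmetric bilinear map with $\omega(e_i,e_j)=b_{ij}$. Since $\sum_im_ib_{ij}=-\pi Av_j=0$, we have
$$\omega(m,\cdot)=0.$$
In particular the bracket condition implies $r\le\binom{N-1}{2}$.

A \textbf{schedule} is a word $i_1\dots i_L$ in the letters $1,\dots,N$, together with durations $t_k\ge0$ of sum $1$ for its $L$ \textbf{slots}. It defines a step function $u$ on $[0,1]$, equal to $e_{i_k}$ on the $k$th of the consecutive intervals of lengths $t_1,\dots,t_L$. Slots of positive duration are its arcs. Put $\gamma(s)=\int_0^su$. The weights of the schedule are $\gamma(1)$, and its \textbf{area} is
$$a(u)=\frac12\int_0^1\omega(\gamma,u)\,ds=\frac12\sum_{k<l}t_kt_l\,b_{i_ki_l}.$$

Areas of words are the commutator coordinates in two-step nilpotent semigroups, studied by Abels and Vinberg \cite{AV}. Podobryaev \cite{P} bounds the number of switchings on the boundary of the attainable set for three generators. The next theorem concerns small areas and any number of letters: every direction of $W$ can be produced, continuously, at the price of one extra arc per dimension. The proof borrows two devices from control theory. One is the cancellation of brackets by time reversal \cite{S}. The other is needle variations, with a separation argument of the kind behind Goh's condition \cite{AS}.

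\begin{theorem}\label{area}
Suppose the $b_{ij}$ span $W$. Then there are schedules $u_z$, defined for $z$ near $0$ in $W$, with a common word and with durations continuous in $z$, such that $u_z$ has weights $m$, has at most $N+r$ arcs, and satisfies
$$a(u_z)=z+O(|z|^2).$$
\end{theorem}

\begin{proof}
\emph{Step 1: a schedule of zero area with no wasted arc.} Take the word
$$1,\ 2,\ \dots,\ N-1,\ N,\ N-1,\ \dots,\ 2,\ 1.$$
For $\theta\in[-1,1]^{N-1}$, give the first and second copies of $i<N$ the durations $\frac12(1+\theta_i)m_i$ and $\frac12(1-\theta_i)m_i$, and give $N$ the duration $m_N$. Every letter $j>i$ lies between the two copies of $i$, so the area is
$$\frac12\sum_{i<N}\theta_id_i,\qquad\text{where } d_i=\sum_{j>i}m_im_jb_{ij}.$$
This is linear in $\theta$. The $\theta$ of zero area therefore form a non-empty compact convex set. Choose an extreme point $\theta$ of this set, and let $J=\{i:|\theta_i|<1\}$. The $d_i$ with $i\in J$ are linearly independent, since a relation among them would allow $\theta$ to move both ways within the set. Let $W_0$ be their span. Deleting the empty slots leaves a schedule $u_0$ with weights $m$, zero area and $N+|J|$ arcs, where $|J|=\dim W_0$.

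\emph{Step 2: needles.} Let $0=s_0<\dots<s_{N+|J|}=1$ be the endpoints of these arcs, and let $\gamma$ be the primitive of $u_0$. At each $s_l$ insert $N$ slots of zero duration, one for each letter. The area is a quadratic polynomial in the durations of the enlarged word. At $u_0$, its partial derivative for a slot with letter $i$ occupying $[s,s']$ is
$$\tfrac12\omega(\gamma(s),e_i)+\tfrac12\omega(e_i,m-\gamma(s'))=\omega(\gamma(s),e_i).$$
The function $\omega(\gamma(\cdot),e_i)$ is constant on each arc with letter $i$. Let $h_i$ be its value on the first such arc. There are two kinds of move that preserve the weights.
\begin{itemize}
\item For $i\in J$, transfer time, of either sign, from the second arc of $i$ to the first. By Step 1 the area changes at the rate $d_i/m_i$. Hence $\omega(\gamma(\cdot),e_i)=h_i-d_i/m_i$ on the second arc.
\item For any $i$ and $l$, transfer a non-negative time from the first arc of $i$ to the empty slot with letter $i$ at $s_l$. The area changes at the rate $\nu_{il}=\omega(\gamma(s_l),e_i)-h_i$.
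\end{itemize}

We claim that if $p\in W$ is orthogonal to $W_0$ and $p\cdot\nu_{il}\le0$ for all $i,l$, then $p=0$. Indeed $p\cdot\omega(\gamma,e_i)=p\cdot h_i$ on every arc of $i$, so
$$0=2p\cdot a(u_0)=\sum_im_i\,p\cdot h_i.$$
Consequently, for each $l$,
$$\sum_im_i\,p\cdot\nu_{il}=p\cdot\omega(\gamma(s_l),m)-\sum_im_i\,p\cdot h_i=0.$$
The terms on the left are non-positive, so they all vanish. If the arc $[s_{l-1},s_l]$ has letter $j$, then $\nu_{il}-\nu_{i,l-1}=(s_l-s_{l-1})b_{ji}$. Every letter occurs, so $p$ is orthogonal to every $b_{ji}$. This proves the claim.

\emph{Step 3: choosing few needles.} Suppose $W_0\ne W$. By the claim, the convex hull of the images of the $\nu_{il}$ in $W/W_0$ has $0$ in its interior. Triangulate the boundary of this polytope without adding vertices, as is possible for every polytope \cite{DRS}. The cones over the simplices subdivide $W/W_0$, and each is generated by at most $r-|J|$ independent vectors. Coordinates in these cones agree on common faces. They give continuous, positively homogeneous functions $\lambda_{il}(z)\ge0$, at most $r-|J|$ of them non-zero at any $z$, such that $z-\sum\lambda_{il}(z)\nu_{il}\in W_0$. If $W_0=W$ put $\lambda_{il}=0$. In either case
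$$z=\sum_{i,l}\lambda_{il}(z)\,\nu_{il}+\sum_{i\in J}\epsilon_i(z)\,d_i/m_i,$$
with $\epsilon_i$ continuous and positively homogeneous.

Obtain $u_z$ from $u_0$ by making the corresponding moves, of sizes $\lambda_{il}(z)$ and $\epsilon_i(z)$. For small $z$ no duration is negative. There are at most $(N+|J|)+(r-|J|)$ arcs, and Taylor's formula gives $a(u_z)=z+O(|z|^2)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cycle Approximation to Singular Stasis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Johnson \cite{J1} found two-cycles near a stasis point of two flows when $A$ is non-singular. Under the same assumption he later obtained cycles with $N$ arcs and exact timing for $N$ flows \cite{J2}; see also Johnson and Rodu \cite{JR}. Degree theory allows non-singularity to be replaced by a non-zero index of the averaged flow $\sum m_if_i$ (compare \cite{CMZ}). Higher order averaging \cite{CLN,LNR} and the Baker--Campbell--Hausdorff reduction of Zuyev and Benner \cite{ZB} take the time dependence as given, and reduce periodicity to equations whose solvability must then be checked.

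Here the schedule is one of the unknowns, and the stasis point need not be an isolated zero of the averaged flow or have non-zero index. The idea is to close up the trajectory in the directions of $E$ by adjusting its position and weights, and in the directions of $W$ by adjusting its area.

From now on $x_0=0$. We use the classical reduction to the mean value \cite{C}. For a function $g$ on $[0,1]$, let $\overline g$ be its mean, and let $Ig$ be the primitive of $g-\overline g$ that has mean zero. Then $Ig(0)=Ig(1)$ and $\|Ig\|_\infty\le2\|g\|_1$. For a schedule $u$ put $f_u=\sum u_if_i$, where $u_i$ are the components of $u$. If $|c|\le\frac12$ and $T$ is below a bound independent of $c$ and $u$, the right side of
$$x=c+T\,I[f_u(x)]$$
is a uniform contraction on the continuous maps from $[0,1]$ to the closed unit ball. Let $x$ be its fixed point, and define the \textbf{drift}
$$M(c,u,T)=\overline{f_u(x)}.$$
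The drift is continuous in $(c,u,T)$, with the $L^1$ norm on $u$.

We have $\overline x=c$, $x(0)=x(1)$ and $x'=T(f_u(x)-M)$. So if $M=0$, then $t\mapsto x(t/T)$ is a cycle. Conversely, every cycle near $0$ with small period arises in this way. Starting it at a switching time gives a schedule with the same number of arcs. Uniformly in $u$ we have $|x-c|=O(T)$, and hence
\begin{equation}\label{shape}
x=c+T\,I[Vu]+O\big(T(|c|+T)\big).
\end{equation}

For a schedule $u$ with positive weights $\mu$, let $u^\circ$ be the schedule with weights $m$ obtained by multiplying each duration of the letter $i$ by $m_i/\mu_i$. Put $\phi_i(x)=f_i(x)-v_i-A_ix$ and $\phi_u=\sum u_i\phi_i$.

\begin{lemma}\label{drift}
Let $c=T\xi$ and let $u$ have weights $\mu=m+T\eta$. As $T\to0$, uniformly in $u$ and for $(\xi,\eta)$ in bounded sets,
$$\frac MT=A\xi+V\eta+R(u)+\frac1T\,\overline{\phi_u(x)}+O(T),\qquad \pi R(u)=a(u^\circ)+O(T).$$
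Here $|R(u)|\le C_0$, with $C_0$ depending only on the $v_i$ and $A_i$.
\end{lemma}

\begin{proof}
We have $M=V\mu+\overline{A_ux}+\overline{\phi_u(x)}$, with $V\mu=TV\eta$ and $\overline{A_u}=A_\mu=A+O(T)$. Substituting (\ref{shape}) gives the first formula with $R(u)=\overline{A_u\,I[Vu]}$, which is bounded as stated.

Since $V\mu=O(T)$, we have $I[Vu]=V\gamma-\overline{V\gamma}+O(T)$. Since $\pi A_\mu=O(T)$, it follows that $\pi R(u)=\pi\overline{A_uV\gamma}+O(T)$. Now
$$\overline{A_uV\gamma+A_\gamma Vu}=\int_0^1(A_\gamma V\gamma)'\,ds=A_\mu V\mu=O(T),$$
while $\pi(A_uV\gamma-A_\gamma Vu)=\omega(\gamma,u)$. Thus $\pi R(u)=a(u)+O(T)$. Finally $a(u)=a(u^\circ)+O(T)$, because each product $t_kt_l$ is rescaled by a factor $1+O(T)$.
\end{proof}

\begin{theorem}\label{main}
Let $x_0$ be a stasis point of $N$ flows of class $C^1$, with defect $r$ for either exact or free timing. If the bracket condition holds, then $x_0$ is approximated with $N+r$ arcs.
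\end{theorem}

\begin{proof}
Choose a linear map $y\mapsto(\xi_y,\eta_y)$ from $E$ to $\R^n\times S$ with $A\xi_y+V\eta_y=y$. Take $u_z$ from Theorem \ref{area}, and fix $\rho>0$ so small that $|a(u_z)-z|\le\rho/2$ for $|z|\le\rho$. Let
$$D=\{y+z:\ y\in E,\ z\in W,\ |y|\le C_0+1,\ |z|\le\rho\}.$$
For small $T$ and $y+z\in D$, rescale the durations of $u_z$ letter by letter to get a schedule $u$ with weights $m+T\eta_y$ and $u^\circ=u_z$. Define the continuous map
$$H(y+z)=M(T\xi_y,u,T)/T.$$

Since $x=O(T)$ and $\phi_i(x)=o(|x|)$, Lemma \ref{drift} gives $H(y+z)=y+R(u)+o(1)$ uniformly on $D$. The $E$-component of $y+z-H(y+z)$ therefore has norm at most $C_0+o(1)$, and its $W$-component is $z-a(u_z)+o(1)$. So for all small $T$ the map $y+z\mapsto y+z-H(y+z)$ sends the compact convex set $D$ into itself. Brouwer's theorem gives a zero of $H$. The resulting cycle has at most $N+r$ arcs and satisfies (\ref{rate}).
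\end{proof}

When $r=0$, any order of the $N$ flows may be used in place of $u_z$. With exact timing this recovers the existence theorems of \cite{J1,J2}, and with free timing it is a routine extension of them. The new case is $r\ge1$. If the timing is free and the $v_i$ are affinely independent, then $\dim E\ge N-1$, so at most $n+1$ arcs are used.

The bracket condition is general enough to hold throughout families.

\begin{corollary}
Let $2\le N\le n$, with free timing. In a generic $C^\infty$ family of $N$ flows with at most $\binom{N-1}2$ parameters, every stasis point of every member is approximated with $N+r$ arcs, $r$ being its defect.
\end{corollary}

\begin{proof}
Let $\mathcal B$ be the semialgebraic set of data $(v_i,A_i)$ for which the bracket condition fails at some weights $m$. Failure is witnessed by a unit vector $p\in W$ orthogonal to all $b_{ij}$. Fix $m$ and $p$, put $\alpha_i=A_i^{\mathsf T}p$, and let $v_1,\dots,v_{N-1}$ have rank $N-1-j$.

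The equations $Vm=0$ and $p\cdot v_i=0$ impose $n+N-1$ conditions on the $v_i$. The rank imposes $j(n-N+j)\ge j^2$ more. The equation $\sum m_i\alpha_i=0$ determines $\alpha_N$ and imposes $n$ conditions. The equations $\alpha_k\cdot v_i=\alpha_i\cdot v_k$ for $i<k<N$ impose $\binom{N-1}2-\binom j2$ conditions on $\alpha_1,\dots,\alpha_{N-1}$. To see this, change basis in the index space $\R^{N-1}$ so that the last $j$ of the $v_i$ vanish.

Letting $m$ and $p$ vary gives back $(N-1)+(n-1)$ dimensions. So $\mathcal B$ has codimension at least $n+1+\binom{N-1}2$, which exceeds the number of state variables and parameters together. By Thom's jet transversality theorem \cite{GG}, a residual set of families avoids $\mathcal B$. Theorem \ref{main} then applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Obstructions to Shorter Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Schedules with too few arcs miss some direction of area. A higher order term pushing in the opposite direction then cannot be cancelled.

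\begin{lemma}\label{poly}
Let $L\ge N$, and suppose that the bracket condition fails or that $L<N+r$. Then there is a polynomial $\psi$ on $W$ that vanishes at the area of every schedule with weights $m$ and at most $L$ arcs, and there is $w\in W$ with $\psi_0(-w)\neq0$, where $\psi_0$ is the lowest non-zero homogeneous part of $\psi$.
\end{lemma}

\begin{proof}
It is enough to find a non-zero $\psi$. If the bracket condition fails, take a linear function that annihilates the $b_{ij}$. Otherwise, fix a word of length at most $L$ that contains every letter. Its durations with weights $m$ lie in an affine space of dimension at most $L-N<r$. The $r$ components of the area are polynomials on this space, so they satisfy a non-trivial polynomial relation. Multiply these relations over the finitely many words.
\end{proof}

\begin{theorem}\label{converse}
Fix the timing convention and the data $m,v_i,A_i$ of a stasis point, with the $v_i$ not all zero. Suppose that the bracket condition fails or that $L<N+r$. Then for some $w\in W$ the $C^1$ flows
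$$g_i(x)=v_i+A_ix+|x|^{3/2}w$$
have the following property. For each $C$ and all sufficiently small $T$, no cycle of period $T$ with at most $L$ arcs satisfies (\ref{rate}).
\end{theorem}

\begin{proof}
For small $T$, a cycle satisfying (\ref{rate}) uses every flow. So we may assume $L\ge N$ and take $\psi$ and $w$ from Lemma \ref{poly}. Suppose such cycles exist for a sequence $T\to0$. Applying $\pi$ to the equation $M=0$ in Lemma \ref{drift} gives
$$a(u^\circ)=-\beta T^{1/2}w+O(T),\qquad\text{where }\beta=\int_0^1|x(s)/T|^{3/2}\,ds\le C^{3/2}.$$
Choose $i$ with $v_i\ne0$. Some arc of $g_i$ has length at least $m_i/(2L)$ in the variable $s$, and on it $(x/T)'=v_i+O(T)$. Hence $\beta$ is bounded away from $0$. If $\psi_0$ has degree $d$, then
$$0=\psi(a(u^\circ))=(\beta T^{1/2})^d\big(\psi_0(-w)+O(T^{1/2})\big),$$
which is impossible for small $T$.
\end{proof}

Theorem \ref{converse} applies to all first order data with some $v_i\ne0$, but it excludes only cycles that approach at the rate (\ref{rate}). The next theorem shows that both obstructions also occur for polynomial flows, with no restriction on the rate or the weights. The system in (b) is a modification of Brockett's integrator \cite{B}.

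\begin{theorem}\label{norate}
Take free timing.
\begin{itemize}
\item[(a)] If the $v_i$ are affinely independent and the bracket condition fails, then there are quadratic flows with the same $v_i$ and $A_i$ that have no cycle at all in some neighborhood of $x_0$.
\item[(b)] For all $N\ge3$ and $1\le r\le\binom{N-1}2$, there are $N$ quadratic flows on $\R^{N+r}$ with a stasis point of defect $r$ that satisfies the bracket condition, and a neighborhood of this point in which every cycle has at least $N+r$ arcs.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take a unit vector $p\in W$ orthogonal to the $b_{ij}$, and put $\alpha_i=A_i^{\mathsf T}p$. Then $p\cdot v_i=0$, $\sum m_i\alpha_i=0$ and $\alpha_j\cdot v_i=\alpha_i\cdot v_j$. The vectors $v_1,\dots,v_{N-1}$ are linearly independent, so there is a symmetric matrix $B$ with $Bv_i=-\alpha_i$ for $i<N$. This equation then holds for $i=N$ as well. Put
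$$g_i(x)=v_i+A_ix+\kappa|x|^2p,\qquad\Psi(x)=p\cdot x+\tfrac12x\cdot Bx.$$
For a large fixed $\kappa$ and all $x$ near $0$,
$$\nabla\Psi\cdot g_i=Bx\cdot A_ix+\kappa|x|^2(1+p\cdot Bx)\ge|x|^2.$$
Integrating over a cycle near $0$ would give $x\equiv0$. This is impossible, since every $v_i$ is non-zero.

(b) Let $q_1,\dots,q_N$ be the vertices of a simplex in $\R^{N-1}$ with $\sum q_i=0$. Let $\Omega$ be an antisymmetric bilinear map on $\R^{N-1}$ whose values span $\R^r$. Let $\ell_1,\dots,\ell_N$ be real numbers with sum zero, not all zero. On $\R^{N-1}\times\R\times\R^r$ define
$$f_i(X,Y,Z)=\big(q_i,\ \ell_i-Y,\ \tfrac12\Omega(X,q_i)+Y^2w\big).$$
The origin is a stasis point with $m_i=1/N$. Its space $W$ is the factor $\R^r$, and $b_{ij}=\Omega(q_i,q_j)$. These data do not depend on $w$, so we may choose $\psi$ and $w$ by Lemma \ref{poly} with $L=N+r-1$.

Consider a cycle with at most $L$ arcs in the ball of radius $\delta\le1$. Its period is $T=O(\delta)$, because $|X'|$ is bounded below. Periodicity of $X$ forces $\mu=m$. Periodicity of $Y$ then gives $\int_0^TY\,dt=0$, so $|Y|=O(T)$. Also $Y\not\equiv0$, because some $\ell_i\ne0$. Periodicity of $Z$ reads
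$$T^2a(u)+w\int_0^TY^2\,dt=0.$$
Thus $a(u)=-\epsilon w$ with $0<\epsilon=O(\delta)$. But $\psi(-\epsilon w)\ne0$ for all small $\epsilon>0$, so no such cycle exists when $\delta$ is small.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-Cycles at Positive Defect}\label{two}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now take two $C^2$ flows that are non-zero at the stasis point, with free timing. Here $b_{12}=0$. So first derivatives guarantee two-cycles exactly when $r=0$, by Theorems \ref{main} and \ref{norate}(a). For $r\ge1$ we turn to second derivatives. Put
$$F=m_1f_1+m_2f_2,\qquad G=f_1-f_2,\qquad v=G(0)\neq0,$$
so that $E=\im A+\R v$. The space $K=\{(\xi,\eta)\in\R^n\times\R:A\xi+\eta v=0\}$ has dimension $r+1$. Define a homogeneous quadratic map $P:K\times\R\to W$ by
$$P(\xi,\eta,\tau)=\pi\Big(\tfrac12D^2F(0)(\xi,\xi)+\eta\,DG(0)\xi+\tfrac12\tau^2\,[G,[G,F]](0)\Big).$$
The first two terms describe the nearby stasis points. The last records the effect of oscillation; it is the bracket that appears in the generalized Legendre condition for singular controls \cite{AS}.

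\begin{theorem}\label{second}
In this setting let $r\ge1$.
\begin{itemize}
\item[(a)] If $P$ has a zero at which $DP$ maps onto $W$, then $x_0$ is approximated by two-cycles, in the sense of (\ref{rate}).
\item[(b)] If $P$ vanishes only at the origin, then for each $L$ some neighborhood of $x_0$ contains no cycle with at most $L$ arcs.
\item[(c)] Let $r=1$. Then every $C^2$ pair with the given derivatives of order at most two at $x_0$ has two-cycles in every neighborhood of $x_0$ if and only if $P$ takes both signs.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda$ be a smooth local change of coordinates with $\Lambda(0)=0$ and $D\Lambda(0)$ the identity. It preserves $A$ and $v$. It changes the quadratic part of $F(x)+\eta G(x)$, evaluated at $(\xi,\eta)$, by
$$D^2\Lambda(0)(\xi,A\xi+\eta v)-\tfrac12A\,D^2\Lambda(0)(\xi,\xi),$$
which lies in $E$ for $(\xi,\eta)\in K$. Brackets are intrinsic, so $P$ is unchanged. Using flow-box coordinates for the quadratic Taylor polynomial of $G$, we may therefore assume
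$$G(x)=v+o(|x|^2),\qquad F(x)=Ax+Q(x)+o(|x|^2),$$
with $Q$ homogeneous quadratic. Then $P=\pi\big(Q(\xi)+\tau^2Q(v)\big)$.

Let $u$ have weights $(m_1+\eta,m_2-\eta)$. Then $f_u=F+(\eta+\chi)G$, where $\chi=u_1-\mu_1$ has mean zero. Put
$$\sigma=I\chi,\qquad\tau=T\|\sigma\|_2,\qquad\delta=|c|+|\eta|+T.$$
By (\ref{shape}), $x=c+T\sigma v+O(\delta^2)$. Since $\overline x=c$ and $\overline\sigma=0$,
\begin{equation}\label{M2}
M=Ac+\eta v+Q(c)+\tau^2Q(v)+o(\delta^2).
\end{equation}
Suppose $u$ has at most $L$ arcs and $\eta$ is small. Then $|\sigma'|\ge\frac12\min m_i$ on an interval of length $1/L$, so $\tau/T$ lies between two positive constants. For one arc of each flow, $\sigma$ is a triangular wave and $\|\sigma\|_2=\mu_1\mu_2/\sqrt{12}$.

(a) Let $(k_0,\tau_0)\in K\times\R$ be the given zero. If $\tau_0=0$, then $\partial_\tau P=0$ there, so $\partial_kP$ is onto. The implicit function theorem then provides a zero with $\tau\ne0$ at which $DP$ is still onto. Since $P$ is homogeneous and even in $\tau$, we may assume $\tau_0=m_1m_2/\sqrt{12}$. Euler's identity gives $\partial_kP\,k_0+\tau_0\partial_\tau P=0$ at this zero, so $\partial_kP$ is onto. Hence for some $\rho>0$ there is a continuous map $z\mapsto k_z=(\xi_z,\eta_z)\in K$, for $|z|\le\rho$, with $P(k_z,\tau_0)=z$.

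Let $\Gamma:E\to\R^n\times\R$ be a linear right inverse of $(\xi,\eta)\mapsto A\xi+\eta v$. For $y\in E$ put $(c,\eta)=Tk_z+T^2\Gamma y$, and use one arc of each flow. By (\ref{M2}), uniformly for bounded $y$,
$$M/T^2=y+Q(\xi_z)+\tau_0^2Q(v)+o(1).$$
The $W$-component is $z+o(1)$. The $E$-component differs from $y$ by at most $C_1+o(1)$, with $C_1$ independent of $y$. As in Theorem \ref{main}, Brouwer's theorem on $\{|y|\le C_1+1,\ |z|\le\rho\}$ gives a zero of $M$ for every small $T$. The resulting two-cycle satisfies (\ref{rate}).

(b) Suppose that cycles with at most $L$ arcs shrink to $0$. Both flows are non-zero there, so $T\to0$. Also $c\to0$, and $0=M=\eta v+o(1)$ gives $\eta\to0$. By (\ref{M2}),
\begin{equation}\label{nearK}
Ac+\eta v=O(\delta^2).
\end{equation}
A subsequence of $(c,\eta,\tau)/\delta$ thus converges to a non-zero point of $K\times\R$. Applying $\pi$ to (\ref{M2}) and dividing by $\delta^2$ shows that $P$ vanishes at this point, a contradiction.

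(c) If $P$ takes both signs, it has a simple zero on a segment joining points of opposite sign, and (a) applies. Otherwise choose a unit vector $p\in W$ with $p\cdot P\ge0$. Replace $F$ and $G$ near $0$ by
$$F=Ax+Q(x)+|x|^{5/2}p,\qquad G=v.$$
These are $C^2$ and have the same derivatives up to order two at $0$. Suppose that two-cycles of this pair shrink to $0$. As in (b), $\delta\to0$ and (\ref{nearK}) holds. So $(c,\eta)$ is within $O(\delta^2)$ of $K$, and
$$p\cdot\overline{Q(x)}=p\cdot\big(Q(c)+\tau^2Q(v)\big)+O(\delta^3)\ge-O(\delta^3).$$
Equation (\ref{nearK}) also gives $\delta=O(|c|+\tau)$. Therefore
$$\overline{|x|^2}=|c|^2+\tau^2|v|^2+O(\delta^3)\ge\beta\delta^2$$
for a constant $\beta>0$ and small $\delta$. By Jensen's inequality,
$$0=p\cdot M=p\cdot\overline{Q(x)}+\overline{|x|^{5/2}}\ge\beta^{5/4}\delta^{5/2}-O(\delta^3).$$
This is impossible for small $\delta$.
\end{proof}

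For example, the flows $(\pm1,\ x_1,\ x_2^2+x_3^2-x_1^2)$ on $\R^3$ have the origin as their only stasis point. It has $r=1$ and $P=\xi_2^2+\xi_3^2-4\tau^2$, so it is approximated by two-cycles. Yet adding any positive constant to the third components removes the stasis point, so the index of the averaged flow is zero. Changing $-x_1^2$ to $+x_1^2$ leaves the stasis set and the first derivatives at the origin unchanged, and destroys all cycles.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Remaining Questions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

The cycles of Theorem \ref{main} use every flow. If the $v_i$ are affinely dependent and flows may be omitted, does the bracket condition always give small cycles with at most $n+1$ arcs?

For $r\ge2$, Theorem \ref{second} is silent when $P$ has non-trivial zeros but $DP$ is onto at none of them. Which of these quadratic maps guarantee two-cycles?

Each direction supplied by a bracket $[f_i,f_j]$ costs one arc. When longer brackets are needed to span $W$, what is the cost of each direction?

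\begin{thebibliography}{99}

\bibitem{AV} H. Abels and E. B. Vinberg, On free two-step nilpotent Lie semigroups and inequalities between random variables, \emph{J. Lie Theory} 29 (2019).

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{B} R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.

\bibitem{CLN} M. R. C\^andido, J. Llibre and D. D. Novaes, Persistence of periodic solutions for higher order perturbed differential systems via Lyapunov--Schmidt reduction, arXiv:1611.04807.

\bibitem{CMZ} A. Capietto, J. Mawhin and F. Zanolin, Continuation theorems for periodic perturbations of autonomous systems, \emph{Trans. Amer. Math. Soc.} 329 (1992), 41--72.

\bibitem{C} L. Cesari, Functional analysis and periodic solutions of nonlinear differential equations, \emph{Contributions to Differential Equations} 1 (1963), 149--187.

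\bibitem{DRS} J. A. De Loera, J. Rambau and F. Santos, \emph{Triangulations}, Springer, 2010.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{J1} S. D. Johnson, Stasis points and approximating two-cycles, arXiv:math/0504365.

\bibitem{J2} S. D. Johnson, Cyclic approximation to K-stasis, arXiv:0803.1497.

\bibitem{JR} S. D. Johnson and J. Rodu, Cyclic approximation to stasis, \emph{Electron. J. Differential Equations} 2009, No. 80, 1--16.

\bibitem{LNR} J. Llibre, D. D. Novaes and C. A. B. Rodrigues, Bifurcations from families of periodic solutions in piecewise differential systems, arXiv:1804.08175.

\bibitem{P} A. V. Podobryaev, Attainable set for rank 3 step 2 free Carnot group with positive controls, arXiv:2203.02267.

\bibitem{S} H. J. Sussmann, A general theorem on local controllability, \emph{SIAM J. Control Optim.} 25 (1987), 158--194.

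\bibitem{ZB} A. Zuyev and P. Benner, Periodic solutions of nonlinear control systems with switching: a Lie-algebraic and contraction approach, arXiv:2603.20935.

\end{thebibliography}

\end{document}
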